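# Which Regions Can Be Trusted? The Sample Complexity of Region-wise Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier that may abstain is region-wise valid if its conditional error is small on every region of a given collection, however light the region. We ask for which hypothesis classes and collections such a classifier can be learned while rarely abstaining. For realizable data and collections that include the whole domain, this is possible exactly when the VC dimension $d$ of the class and a joint star number $s$ of the class and the collection are finite. At fixed, sufficiently small tolerances, the sample complexity of every such pair is of order $d+s$, up to logarithmic factors. In contrast, learners that certify their predictions against all consistent hypotheses can need order $ds$ examples. We also show that under any positive bound on the approximation error, the role of $s$ passes to a parameter of the regions alone.

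## 1 INTRODUCTION

Ananthakrishnan et al. [2021] proposed a framework in which a user names a collection $\mathcal B$ of regions and requires predictions to be valid conditionally on each of them. Given a hypothesis class $H$ with low approximation error, they showed how to certify regions that are heavy, or on which $H$ is *decisive*, meaning that all well-fitting hypotheses nearly agree there. Their learner abstains elsewhere.

These conditions are sufficient for individual regions. They do not tell us when a learner can protect all the regions and still predict on most of the domain. We ask: *for which pairs $(H,\mathcal B)$ is this possible, and how many examples does it take?*

The answer depends on how the hypotheses and the regions sit relative to each other. Let $H$ consist of the indicators of the quadrants $\{x_1\ge a,\ x_2\ge b\}$ in the plane, and suppose the labels come from $H$. If the regions are these same quadrants, no sample size suffices for all distributions. If the regions are the reflected quadrants $\{x_1\ge a,\ x_2\le b\}$, the task is learnable. It becomes unlearnable again if any positive approximation error is allowed.

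### 1.1 RELATED WORK

Two extreme cases are well understood for realizable data. If the only region is the domain, the VC dimension governs learnability [Blumer et al., 1989]. If every set is a region, the learner may almost never err. This is perfect selective classification [Rivest and Sloan, 1988, El-Yaniv and Wiener, 2010], governed by the star number [Hanneke and Yang, 2015, Hanneke, 2016]. In both cases it is nearly optimal to guard against all consistent hypotheses. We show that this fails in between.

Jiang [2026] interpolates between the two dimensions in another way, by varying a global price of errors relative to abstentions. Bressan et al. [2026] use joint parameters of a class and a neighborhood graph to characterize a different task, the prediction of neighborhood label averages.

In conformal prediction, conditional validity is classical for partitions [Vovk, 2013]. Foygel Barber et al. [2021] treat VC collections, restricted to regions above a mass threshold, and the multi-group guarantees of Jung et al. [2023] and Deng et al. [2023] weaken as a group becomes lighter. Closest to our Section 3 are Gibbs et al. [2025]. They obtain validity without a mass threshold, on average over the sample, when the indicators of the regions span a finite-dimensional space. Our parameter for the regions is at most that dimension and can be finite when the dimension is infinite.

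We borrow the imputation of the test label from full conformal prediction [Vovk et al., 2005]. Our counting lemma combines the spanning sets of Helmbold et al. [1990] with the sampling argument of Clarkson and Shor [1989]. For the relation between star numbers and intersection-closed classes, see Hanneke [2024].

### 1.2 SUMMARY OF CONTRIBUTIONS

Let $\epsilon$ be the permitted conditional error and $\tau$ the permitted abstention rate. Throughout, the domain itself is one of the regions.

- **Calibration on overlapping regions.** We give a greedy rule that makes any classifier valid on each region, on average over the sample. Its abstention rate is controlled by deliberately adding false errors to the data.
- **A characterization.** For realizable data, $\tilde O((d+s)/(\epsilon\tau))$ examples give validity on all regions simultaneously, with high probability. Finiteness of $d$ and $s$ is necessary. For fixed small tolerances, the bound is tight up to logarithms for every pair, even if the marginal is known.
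- **Approximation error.** We give an analogous bound for arbitrary distributions, with an additional abstention term proportional to the approximation error divided by $\epsilon$. Here $s$ must be replaced by a parameter of $\mathcal B$ alone.
- **The cost of decisiveness.** We exhibit pairs with sample complexity $\tilde\Theta((d+s)/(\epsilon\tau))$ on which guarding against all consistent hypotheses takes $\Omega(ds/(\epsilon\tau))$ examples.

## 2 SETUP

Let $\mathcal X$ be a standard Borel space, $H\subseteq\{0,1\}^{\mathcal X}$ a class with at least two members, and $\mathcal B$ a collection of subsets of $\mathcal X$ with $\mathcal X\in\mathcal B$. We write $d$ for the VC dimension of $H$. As usual, we assume that the sets and events that arise are measurable. This is automatic for countable $\mathcal X$.

For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $\mu$ be its marginal, $\mathcal L_P(g)=P[Y\ne g(X)]$, and $\mathrm{opt}_P(H)=\inf_{h\in H}\mathcal L_P(h)$. We call $P$ *realizable* if its labels are given by some $h^*\in H$. A *label coverage hypothesis* is a map $\mathrm c:\mathcal X\to\{\{0\},\{1\},\{0,1\}\}$. It *abstains* where it outputs $\{0,1\}$.

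**Definition 1** (Region-wise learning). *A label coverage hypothesis $\mathrm c$ is* $\epsilon$-valid on $\mathcal B$ *if*
$$P[Y\notin \mathrm c(X),\ X\in B]\le\epsilon\,\mu(B)\quad\text{for all }B\in\mathcal B.$$
*Let $m_{H,\mathcal B}(\epsilon,\tau,\delta)$ be the least sample size with which some, possibly randomized, learner achieves the following for every realizable $P$: with probability at least $1-\delta$, its output is $\epsilon$-valid on $\mathcal B$ and abstains on mass at most $\tau$. The pair $(H,\mathcal B)$ is* learnable *if this size is finite for all $\epsilon,\tau,\delta\in(0,1/2]$.*

In the terminology of Ananthakrishnan et al. [2021], we require $(1-\epsilon)$-region-wise validity and $(1-\tau)$-domain-non-triviality.

**Definition 2** (Joint star number). *Let $W\subseteq\mathcal X$ be finite.*

- *$W$ is* isolated *if every $x\in W$ has a region $B\in\mathcal B$ with $B\cap W=\{x\}$.*
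- *$W$ is a* star *if there is $h_0\in H$ such that, for every $x\in W$, some member of $H$ differs from $h_0$ at $x$ and nowhere else in $W$.*

*The* isolation number $s_{\mathcal B}$ *is the supremum of the sizes of isolated sets. The* joint star number $s$ *is the supremum of the sizes of isolated stars.*

We have $1\le s\le s_{\mathcal B}$. The indicators of the regions that isolate a set are linearly independent, so $s_{\mathcal B}$ is at most the dimension of the span of all region indicators. It can be much smaller. The one-sided thresholds on $k$ real features form $2k$ chains under inclusion, so they have $s_{\mathcal B}\le 2k$ and an infinite-dimensional span.

For realizable data, a labeled sample *determines* $x$ if all members of $H$ consistent with the sample agree at $x$. The determined label is always correct.

## 3 CALIBRATION WITHOUT PRIOR KNOWLEDGE

We start with a fixed classifier $g$. A natural plan is to find a region in which too many of the remaining sample points are errors, abstain on it, and repeat. Treating the test point as an error makes this procedure valid. The difficulty is that the extra error may steer the procedure toward covering the test point, wherever that point lies.

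Algorithm 1 therefore also marks a few correctly classified points as errors. The test point is indistinguishable from these decoys, so it suffices to bound the number of decoys that get covered. The input $D$ is a set known to contain the errors of $g$. In this section, $D=\mathcal X$.

> **Algorithm 1** Calibration with decoys
>
> **Input:** classifier $g$, set $D$, rate $p\le 1/14$, sample $(X_i,Y_i)_{i=1}^n$.
>
> 1. Draw independent $\xi_i$, equal to $+1$ with probability $p$, to $-1$ with probability $13p$, and to $0$ otherwise.
> 2. If $X_i\notin D$, give it weight $w_i=0$. Otherwise, set $w_i=+1$ if $Y_i\ne g(X_i)$, and $w_i=\xi_i$ if not.
> 3. For a test point $x\in D$, add $x$ with weight $+1$ and start from $A=\emptyset$. While some region $B$ has positive total weight in $B\setminus A$, replace $A$ by $A\cup B$. Choose $B$ by a fixed rule that ignores the order of the weighted points.
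>
> **Return** the set $R$ of all $x\in D$ that end up in their own set $A$.

Each test point takes at most $n+1$ greedy steps.

**Theorem 1.** *Let $g$ be any classifier, $P$ any distribution, and $\epsilon\in(0,1/2]$. Run Algorithm 1 with $D=\mathcal X$ and $p=\epsilon/13$. Let $\mathrm c$ abstain on $R$ and follow $g$ elsewhere. With probabilities taken over the sample, the algorithm and a fresh example $(X,Y)$,*
$$\Pr[Y\notin\mathrm c(X),\ X\in B]\le\epsilon\,\mu(B)\quad\text{for all }B\in\mathcal B,\tag{1}$$
$$\Pr[\mathrm c(X)=\{0,1\}]\le\frac{26}{\epsilon}\Big(\mathcal L_P(g)+\frac{s_{\mathcal B}}{n+1}\Big).$$

All proofs are in the appendix.

## 4 FUNCTION CLASS WITH ZERO OR LOW APPROXIMATION ERROR

Guarantee (1) holds on average over the sample. Definition 1 asks for a single output that is valid on all regions at once. Algorithm 2 obtains this in two steps. A vote among independent calibrations protects all regions above a polynomially small mass, and a trimming step removes the lighter ones. Neither step takes a union bound over $\mathcal B$, whose VC dimension may be infinite in the realizable case.

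The algorithm has a *realizable mode*, in which determination refers to $H$, and an *agnostic mode*, in which no point counts as determined.

> **Algorithm 2** Region-wise learner
>
> **Input:** a sample $S_0$ and $3T$ further samples $Z_j,Z_j',Z_j''$ ($j\le T$) of size $n$ each.
>
> 1. **Fit.** Let $g\in H$ minimize the empirical error on $S_0$. Let $D$ be the set of points that $S_0$ does not determine.
> 2. **Vote.** Run Algorithm 1 on each $Z_j$ with $p=\epsilon/104$, obtaining $R_j$. Let $G$ be the set of points lying in at most $T/2$ of the $R_j$.
> 3. **Trim.** Let $F_j'$ be the set of $x$ such that every region containing $x$ meets $Z_j'$. Let $F_j$ be the set of $x$ such that every region containing $x$ meets $Z_j''\cap F_j'$. Put $F=\bigcup_jF_j$.
>
> **Return** the determined label at points that the whole sample determines. At other points, return $\{g(x)\}$ if $x\in G\cap F$, and abstain otherwise.

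**Theorem 2.** *Suppose $d$ and $s$ are finite, let $\epsilon,\tau,\delta\in(0,1/2]$, and put $L=\ln\frac{2s}{\epsilon\tau\delta}$. Algorithm 2 in realizable mode gives*
$$m_{H,\mathcal B}(\epsilon,\tau,\delta)=O\Big(\frac{dL+sL^2}{\epsilon\tau}\Big).$$

Theorem 2 allows $s_{\mathcal B}=\infty$. The key fact is that, among fresh sample points in $D$, isolated sets typically have size only $O(sL)$.

**Theorem 3.** *Suppose $d$ and $s_{\mathcal B}$ are finite, let $\epsilon,\tau,\delta\in(0,1/2]$, and put $L=\ln\frac{2s_{\mathcal B}}{\epsilon\tau\delta}$. Run Algorithm 2 in agnostic mode on $O((d+s_{\mathcal B})L/(\epsilon\tau))$ examples from any distribution $P$. With probability at least $1-\delta$, its output is $\epsilon$-valid on $\mathcal B$ and abstains on mass at most*
$$\tau+C\,\mathrm{opt}_P(H)/\epsilon,$$
*where $C$ is a universal constant.*

This learner needs no prior bound on the approximation error. The last term is unavoidable up to its constant when $\epsilon\le1/4$ and some region $B$ is neither empty nor $\mathcal X$. To see this, put mass $w$ on a point of $B$ and the rest on a point outside $B$. Label both by a member of $H$, and flip the first label with probability $2\epsilon$. Every valid hypothesis then abstains on mass at least $w\ge\mathrm{opt}_P(H)/(2\epsilon)$.

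## 5 LOWER BOUNDS

We now show that the parameters in Theorems 1–3 are the right ones for every pair $(H,\mathcal B)$.

**Theorem 4.** *Let $\epsilon,\tau\le1/32$ and $\delta\le1/8$. The following hold even for learners that know $\mu$, and also when $d$, $s$ or $s_{\mathcal B}$ is infinite.*

*(a) We have $m_{H,\mathcal B}(\epsilon,\tau,\delta)\ge\frac{s-1}{32\tau}$. If $d\ge129$, we also have $m_{H,\mathcal B}(\epsilon,\tau,\delta)\ge\frac{d-1}{512(\epsilon+\tau)}$.*

*(b) Let $\eta>0$ and $s_{\mathcal B}\ge1+4\tau/\eta$. Suppose a learner meets Definition 1 and is also $\epsilon$-valid on $\mathcal B$ with probability at least $1-\delta$ whenever $\mathrm{opt}_P(H)\le\eta$. Then it uses at least $\frac{s_{\mathcal B}-1}{32\tau}$ examples.*

*(c) Fix a classifier $g$. Any procedure that uses $n$ examples and satisfies (1) for all $P$ has expected abstention at least $\frac58\min\{1,\frac{s_{\mathcal B}-1}{8n}\}$ for some $P$ with $\mathcal L_P(g)=0$.*

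Together, Theorems 2 and 4(a) answer our question.

**Corollary 1.** *The pair $(H,\mathcal B)$ is learnable if and only if $d$ and $s$ are finite. For fixed $\epsilon,\tau\le1/32$ and $\delta\le1/8$, its sample complexity is $\tilde\Theta(d+s)$, whether or not the marginal is known.*

We return to the quadrants, adding the plane to each collection. If the regions have the same orientation as $H$, any finite subset of the line $x_1+x_2=0$ is an isolated star, so $s=\infty$.

For the reflected regions, the isolated sets are exactly the finite chains that increase strictly in both coordinates. On such a chain $H$ induces thresholds, whose stars have at most two points. Thus $s=2$ and the pair is learnable. However, $s_{\mathcal B}=\infty$, so by Theorem 4(b) no positive approximation error can be tolerated.

## 6 COMPARING WITH DECISIVENESS

Certificates based on decisiveness bound the disagreement among all hypotheses that fit the sample. On realizable data, they therefore certify the following stronger property.

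**Definition 3** (Decisive learner). *A learner is* decisive *if, for every realizable $P$, the following holds with probability at least $1-\delta$. Its output abstains on mass at most $\tau$ and is $\epsilon$-valid on $\mathcal B$ for the marginal $\mu$ labeled by* every *$h\in H$ consistent with the sample.*

The next theorem shows that this property can turn the sum $d+s$ into a product. It also shows that the factor $1/(\epsilon\tau)$ in Theorem 2 cannot be improved in general.

**Theorem 5.** *Let $d\ge1$, $s\ge2$ and $\mathcal X=[s]\times\mathbb N$. Let $H$ consist of the indicators of sets of size at most $d$. Let $\mathcal B$ consist of $\mathcal X$ and the rows $\{j\}\times\mathbb N$. This pair has VC dimension $d$ and joint star number $s$. For $\epsilon,\tau\le1/32$ and $\delta\le1/8$, even with known marginal:*

*(a) every learner needs $\Omega((d+s)/(\epsilon\tau))$ examples;*

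*(b) every decisive learner needs $\Omega(ds/(\epsilon\tau))$ examples.*

## 7 CONCLUSION

For realizable binary data, region-wise learning has exactly two obstacles: large shattered sets, and large sets whose points can be singled out both by a hypothesis and by a region. At fixed small tolerances, their costs add, up to logarithmic factors. Our dependence on $\epsilon$ and $\tau$ is nearly optimal in the worst case over pairs with given $d$ and $s\ge2$. Determining this dependence for each individual pair remains open, as do the exact logarithmic factors.

## A PROOF OF THEOREM 1

**Lemma 1.** *Let $(x_i)_{i\in I}$ be a finite family of points with no isolated subset of size greater than $\sigma$. Let $\mathcal U$ be the family of subsets of $I$ cut out by finite unions of regions, including the empty union. Then*
$$\sum_{A\in\mathcal U}(3/4)^{|A|}\le4^{\sigma}.$$

*Proof.* For $Q\subseteq I$, let $A(Q)$ be the largest member of $\mathcal U$ disjoint from $Q$. It exists because $\mathcal U$ is closed under unions.

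Given $A\in\mathcal U$, we have $A(I\setminus A)=A$. Choose a minimal $W\subseteq I\setminus A$ with $A(W)=A$. For $i\in W$, the set $A(W\setminus\{i\})$ strictly contains $A$. It must therefore meet $W$, and it can do so only in $i$. Thus some region contains $x_i$ and no $x_j$ with $j\in W\setminus\{i\}$. Hence $|W|\le\sigma$.

Now include each index in $Q$ independently with probability $1/4$. The event $W\subseteq Q\subseteq I\setminus A$ implies $A(Q)=A$ and has probability at least $4^{-\sigma}(3/4)^{|A|}$. These events are disjoint for different $A$. ∎

Theorem 1 is the case $D=\mathcal X$ of the following lemma.

**Lemma 2.** *Fix $g$ and $D$ with $P[Y\ne g(X),\ X\notin D]=0$. Let $\sigma$ be the largest size of an isolated subset of $D\cap\{X_1,\dots,X_{n+1}\}$, for independent $X_i\sim\mu$. The output $R$ of Algorithm 1 satisfies*
$$\Pr[Y\ne g(X),\ X\in B\setminus R]\le13p\,\mu(B)\quad\text{for all }B\in\mathcal B,$$
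$$\mathbb E\,\mu(R)\le\frac2p\Big(\mathcal L_P(g)+\frac{\mathbb E\sigma}{n+1}\Big).$$

*Proof.* Write the test example as $(X_{n+1},Y_{n+1})$. For the analysis, draw $\xi_{n+1}$ and define $w_{n+1}$ as in steps 1 and 2. Let $A^*$ be the result of the greedy procedure on $(X_i,w_i)_{i\le n+1}$. It is a symmetric function of $n+1$ i.i.d. triples $(X_i,Y_i,\xi_i)$. When $w_{n+1}=+1$, we have $X_{n+1}\in R$ if and only if $X_{n+1}\in A^*$.

*Validity.* By the stopping rule, every region $B$ satisfies
$$\#\{i:w_i=+1,\ X_i\in B\setminus A^*\}\le\#\{i:w_i=-1,\ X_i\in B\}.$$
Taking expectations and using symmetry gives
$$\Pr[w_{n+1}=+1,\ X_{n+1}\in B\setminus A^*]\le13p\,\mu(B).$$
An error of $g$ almost surely has weight $+1$, which proves the first claim.

*Abstention.* Let $N_+$ and $N_-$ count the indices in $A^*$ with weights $+1$ and $-1$. The event $X_{n+1}\in R$ is independent of $\xi_{n+1}$. Together with $\xi_{n+1}=+1$, it implies $w_{n+1}=+1$ and $X_{n+1}\in A^*$. By symmetry,
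$$p\,\mathbb E\mu(R)\le\frac{\mathbb EN_+}{n+1}.\tag{2}$$

Let $I=\{i:X_i\in D,\ Y_i=g(X_i),\ \xi_i\ne0\}$. For $i\in I$, put $v_i=2$ if $\xi_i=+1$ and $v_i=-1$ otherwise. With $\mathcal U$ as in Lemma 1, let $M=\max_{A\in\mathcal U}\sum_{i\in A}v_i$. Every greedy step adds positive weight, so $N_+\ge N_-$. Therefore
$$N_+\le2N_+-N_-\le2\,\#\{i:Y_i\ne g(X_i)\}+M.\tag{3}$$

Condition on the examples and on $I$. The $v_i$ are then independent, with
$$\mathbb E2^{v_i}=\tfrac1{14}\cdot4+\tfrac{13}{14}\cdot\tfrac12=\tfrac34.$$
By Lemma 1, the conditional expectation of $2^M$ is at most $4^\sigma$. Jensen's inequality gives $\mathbb EM\le2\mathbb E\sigma$. Substituting this into (3) and then (2) proves the second claim. ∎

## B PROOFS OF THEOREMS 2 AND 3

We use two published results.

- **Empirical risk minimization** [Boucheron et al., 2005, Section 5]. For $\zeta,\delta\in(0,1/2]$, an empirical risk minimizer $g$ on $O((d\ln(1/\zeta)+\ln(1/\delta))/\zeta)$ or more examples satisfies $\mathcal L_P(g)\le2\,\mathrm{opt}_P(H)+\zeta$ with probability at least $1-\delta$.
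- **Disjoint occurrence** [Reimer, 2000, Arratia et al., 2018]. Consider a property of samples that is preserved by adding examples. If $n$ i.i.d. examples have it with probability $q$, then they contain $T$ index-disjoint subsamples that each have it with probability at most $q^T$.

The next lemma brings in the joint star number.

**Lemma 3.** *Let $P$ be realizable, and let $D$ be the set of points not determined by a sample $S_0$ of size at least $Tn$. Define $\sigma$ as in Lemma 2, using fresh points. With probability at least $1-(n+1)4^{-T}$ over $S_0$,*
$$\mathbb E[\sigma\mid S_0]\le4Ts+1.$$

*Proof.* Label all points by the target $h^*$. Call an index $i\le n+1$ *exceptional* if $X_i\in D$ and the other $n$ examples contain $T$ disjoint subsamples that each determine $X_i$.

Condition on $X_i=x$, and let $q$ be the probability that $n$ examples determine $x$. Since $S_0$ contains $T$ independent blocks of size $n$, we have $\Pr[x\in D]\le(1-q)^T$. The second condition is independent of the first. By disjoint occurrence, it has probability at most $q^T$. So $i$ is exceptional with probability at most $(q(1-q))^T\le4^{-T}$.

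By Markov's inequality, the expected number of exceptional indices given $S_0$ is at most $1$, except with probability $(n+1)4^{-T}$. It remains to show that an isolated set $W\subseteq D$ of points with non-exceptional indices has size at most $4Ts$.

Color $W$ independently and uniformly with $2T$ colors. For $x\in W$, fewer than $T$ of the color classes of $W\setminus\{x\}$ determine $x$. The color of $x$ is independent of these classes. So, with probability at least $1/2$, the other points of its own color do not determine $x$.

Hence some coloring has a class with at least $|W|/(4T)$ such points. These points form a star centered at $h^*$. They are isolated because they lie in $W$. Thus $|W|/(4T)\le s$. ∎

*Proof of Theorems 2 and 3.* Put $k=s$ in realizable mode and $k=s_{\mathcal B}$ in agnostic mode. Let $L=\ln\frac{2k}{\epsilon\tau\delta}$, $\delta'=\delta/6$, $C_1=40000$ and $T=\lceil C_2L\rceil$. Set
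$$n=\Big\lceil\frac{C_1kT}{\epsilon\tau}\Big\rceil\ \text{(realizable)},\qquad n=\Big\lceil\frac{C_1k}{\epsilon\tau}\Big\rceil\ \text{(agnostic)},\qquad r=\frac{\delta'}{Tn^2}.$$
Since $\ln n=O(L+\ln T)$, a large enough universal constant $C_2$ ensures
$$e^{-T/32}\le\delta',\qquad(n+1)4^{-T}\le\delta',\qquad e^{-T/8}\le\delta'\epsilon r/2.$$
Take $|S_0|=Tn+\lceil C_3dL/(\epsilon\tau)\rceil$ for a large universal constant $C_3$. The total sample size is then as claimed. We exclude six events, each of probability at most $\delta'$.

*Fitting.* Outside two such events, the bound for empirical risk minimization and Lemma 3 give
$$\mathcal L_P(g)\le2\,\mathrm{opt}_P(H)+\frac{\epsilon\tau}{C_1},\qquad\frac{\mathbb E[\sigma\mid S_0]}{n+1}\le\frac{5\epsilon\tau}{C_1}.$$
In agnostic mode the second inequality follows directly from $\sigma\le s_{\mathcal B}$. Fix such an $S_0$.

In both modes, $D$ contains the errors of $g$. Lemma 2 with $p=\epsilon/104$ gives
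$$\mathbb E\mu(R_j)\le\rho:=208\Big(\frac{2\,\mathrm{opt}_P(H)}{\epsilon}+\frac{6\tau}{C_1}\Big).$$
Determined labels are correct, so every error of the output is an error of $g$ in $G\cap F$.

*Regions of mass at least $r$.* Let $G^*=\{x:\Pr[x\in R_1]\le3/4\}$. This is a fixed set given $S_0$. Each of its points lies outside $R_1$ with probability at least $1/4$. Lemma 2 therefore gives, for every region $B$,
$$P[Y\ne g(X),\ X\in B\cap G^*]\le52p\,\mu(B)=\tfrac\epsilon2\mu(B).$$
For $x\notin G^*$, Hoeffding's inequality gives $\Pr[x\in G]\le e^{-T/8}$. By Markov's inequality, $\mu(G\setminus G^*)\le\epsilon r/2$ outside a third event. Adding the two bounds proves validity on all regions of mass at least $r$ simultaneously.

*Regions of mass less than $r$.* Let $V$ be the union of these regions. For a fixed $z\in V$, choose one such region containing $z$. For $z$ to be in $F_j'$, this region must meet $Z_j'$, which has probability at most $nr$.

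Since $Z_j''$ is independent of $Z_j'$, the probability that some $Z_j''\cap F_j'$ meets $V$ is at most $Tn^2r=\delta'$. Outside this fourth event, every light region misses every $Z_j''\cap F_j'$, and is therefore disjoint from $F$. The output makes no errors in these regions.

*Abstention due to voting.* Each $j$ has $\mu(R_j)>8\rho$ with probability at most $1/8$, independently. By Hoeffding's inequality, outside a fifth event of probability at most $e^{-T/32}$, this happens for at most $T/4$ indices. Each $x\notin G$ then lies in more than $T/4$ of the remaining sets $R_j$. Hence
$$\mu(\mathcal X\setminus G)\le32\rho.$$

*Abstention due to trimming.* Let $U(Z)$ be the set of points not determined by $Z$, and let $U$ be the corresponding set for the whole sample. Then
$$\mu(U\setminus F_j)\le M_j:=\mu\big(U(Z_j')\setminus F_j'\big)+\mu\big((U(Z_j'')\cap F_j')\setminus F_j\big).$$

Among any $n+1$ examples, consider those that are not determined by the others and lie in a region missing all the others. They form an isolated set, which in realizable mode is also a star. There are thus at most $k$ of them. By exchangeability, the first term of $M_j$ has expectation at most $k/(n+1)$.

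For the second term, condition on $Z_j'$. Consider the examples in $F_j'$ that are not determined by the others and lie in a region missing all other examples in $F_j'$. There are at most $k$ of these for the same reason, so the second term also has expectation at most $k/(n+1)$.

The $M_j$ are independent, and each is at most $4k/n$ with probability at least $1/2$. Outside a sixth event of probability at most $2^{-T}$, we get $\mu(U\setminus F)\le4k/n$.

The total abstention is at most
$$32\rho+\frac{4k}{n}\le\tau+13312\,\frac{\mathrm{opt}_P(H)}{\epsilon}.$$
This proves Theorem 3. In realizable mode $\mathrm{opt}_P(H)=0$, which gives Theorem 2. ∎

## C PROOFS OF THEOREMS 4 AND 5

In the next two lemmas, $\mu$ is known to the learner. It puts mass $w/K$ on each of $x_1,\dots,x_K$ and mass $1-w$ on a further point $x_0$.

**Lemma 4.** *Let $P_0$ label these points deterministically, and let $P_i$ differ from $P_0$ only by flipping the label of $x_i$, for $1\le i\le K$. Suppose a learner uses $m\le K/(8w)$ examples. Suppose also that, for each $i\ge1$, under both $P_0$ and $P_i$, it errs at $x_i$ with probability at most $1/8$. Then under $P_0$ its expected abstention mass on $\{x_1,\dots,x_K\}$ is at least $5w/8$. In particular, it cannot abstain on mass at most $w/4$ with probability at least $7/8$.*

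*Proof.* Couple the samples from $P_0$ and $P_i$ so that they coincide unless $x_i$ is drawn. That event has probability at most $1/8$. Under $P_0$, the learner therefore outputs the correct singleton at $x_i$ with probability at most $1/4$, and the wrong one with probability at most $1/8$. It abstains there with probability at least $5/8$.

For the last claim, such a learner would have expected abstention mass at most $w/4+w/8$ on these points. ∎

**Lemma 5.** *Fix the label of $x_0$, and give $x_1,\dots,x_K$ independent Bernoulli$(\theta)$ labels, where $\theta\le1/2$ and $\theta K\ge64$. Suppose $H$ realizes this labeling with probability at least $7/8$. Suppose also that $w\ge4\tau$ and that some region $B\supseteq\{x_1,\dots,x_K\}$ satisfies $\epsilon\mu(B)\le\theta w/8$. Then, for $\delta\le1/8$, every learner meeting Definition 1 uses more than $K/(32w)$ examples.*

*Proof.* Suppose it uses at most $K/(32w)$ examples. By Markov's inequality, it sees more than $K/4$ of $x_1,\dots,x_K$ with probability at most $1/8$. If it sees at most that many and abstains on mass at most $\tau$, it predicts on at least $K/2$ unseen points.

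Given the sample and the output, these predictions are wrong independently, each with probability at least $\theta$. By Chernoff's bound, more than $\theta K/4$ are wrong, except with probability $e^{-\theta K/16}<1/8$. That many errors have mass above $\theta w/4$, which violates validity on $B$.

The overall success probability is thus at most $1/4$. Definition 1 requires it to be at least $(7/8)^2$, a contradiction. ∎

*Proof of Theorem 4.* If a parameter is infinite, apply the arguments below to arbitrarily large finite sets. Bounds with $K=0$ are trivial.

(a) Take an isolated star $x_0,\dots,x_K$ with $K=s-1$ and center $h_0$. Label $P_0$ by $h_0$ and set $w=4\tau$. All the $P_i$ are realizable. An error at $x_i$ gives conditional error $1$ on its isolating region, so Lemma 4 yields the first bound.

For the second bound, apply Lemma 5 to a shattered set with $K=d-1$, $\theta=1/2$, $w=16(\epsilon+\tau)$ and $B=\mathcal X$.

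(b) Take an isolated set with $K=s_{\mathcal B}-1$, label $P_0$ by any member of $H$, and set $w=4\tau$. Then $\mathrm{opt}_{P_i}(H)\le4\tau/K\le\eta$, so Lemma 4 applies as in (a).

(c) Take the same isolated set, label $P_0$ by $g$, and set $w=\min\{1,K/(8n)\}$. Applied to the isolating region of $x_i$, condition (1) bounds the probability of an error at $x_i$ by $\epsilon\le1/8$. Lemma 4 gives the claim. ∎

*Proof of Theorem 5.* The VC dimension is clearly $d$. An isolated set has at most one point per row, and every finite set is a star centered at the zero function. The joint star number is therefore $s$. In each construction below, $x_0$ lies in row $s$ and has label $0$, and $w=4\tau$.

(a) Put $\lfloor1/(2\epsilon)\rfloor$ points in each of the first $s-1$ rows, and let $P_0$ label them all $0$. Each $P_i$ is realizable, and a single error invalidates its row. Lemma 4 gives
$$m>\frac{(s-1)\lfloor1/(2\epsilon)\rfloor}{32\tau}=\Omega\Big(\frac{s}{\epsilon\tau}\Big).$$
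This suffices if $d<520$.

For $d\ge520$, let $\theta=8\epsilon$ and put $K=\lfloor d/(8\theta)\rfloor$ points in the first row $B$. Then $64\le\theta K\le d/8$. By Markov's inequality, the random labeling has at most $d$ ones with probability at least $7/8$. Also $\epsilon\mu(B)=\theta w/8$. Lemma 5 gives $m=\Omega(d/(\epsilon\tau))$.

(b) Put $b=\lfloor d/(4\epsilon)\rfloor\ge8d$ points in each of the first $s-1$ rows. Spread mass $4\tau$ uniformly over these $K=(s-1)b$ points, and let the target be zero.

Suppose the output predicts on $d$ unseen points of one row. The hypothesis that contradicts it on these points and is zero elsewhere belongs to $H$ and is consistent with the sample. Under this hypothesis, the conditional error on the row is at least $d/b>\epsilon$.

So whenever a decisive learner succeeds, it predicts on fewer than $K/4$ of these $K$ points without having seen them. It also abstains on at most $K/4$ of them, so it must have seen at least $K/2$. Success has probability at least $7/8$, while the expected number of these points seen is at most $4\tau m$. Hence $4\tau m\ge7K/16$, which gives $m=\Omega(ds/(\epsilon\tau))$. ∎
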